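\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\ep{\varepsilon}

\begin{document}

\title{R\'ENYI DIVERGENCE AND CONVERGENCE \\ TO STABLE LAWS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Necessary and sufficient conditions are given for weakly convergent normalized sums of
i.i.d. random vectors to converge to a stable law of index $s<2$ in the R\'enyi divergence
of a finite order $\alpha>1$. For stable laws on $\R^d$ with density of order
$(1+|x|)^{-d-s}$, which include all non-extremal laws on the line, finiteness of the divergence
guarantees convergence exactly when $\alpha < 1+s/d$. For larger orders, a local condition
on the tails is needed. On the line, we also settle the infinite order for non-extremal laws,
and all finite orders for extremal laws under the standard normalization.
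\end{abstract}

\maketitle

Contents:

\vskip2mm
1. Introduction

2. R\'enyi divergence from stable laws

3. Weighted total variation distances

4. Truncation and the local limit theorem

5. The largest summand. Weighted bounds for densities

6. Proof of Theorems 2.1--2.2

7. Proof of Theorem 2.3 (the critical order)

8. Proof of Theorem 2.4 (the case $\alpha = \infty$)

9. Esscher transforms of extremal stable laws

10. Proof of Theorem 2.5

\vskip5mm
\section{{\bf Introduction}}

\noindent
Let $X,X_1,X_2,\dots$ be independent, identically distributed random vectors in $\R^d$.
Suppose that, for some $a_n \in \R^d$ and $b_n>0$,
\[
Z_n = \frac{X_1 + \dots + X_n}{b_n} - a_n \, \Rightarrow \, Z \tag{1.1}
\]
weakly in distribution, where $Z$ is not supported on a hyperplane. Then $Z$ has a stable
law of some index $0<s\leq 2$, with a bounded continuous density $\psi$. We write $p_n$ for the
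density of $Z_n$, when it exists. The R\'enyi divergence of order $\alpha>1$ and the corresponding
divergence power are
\[
D_\alpha(Z_n||Z) = \frac{1}{\alpha-1}\,\log \int p_n^\alpha\,\psi^{1-\alpha}\,dx, \qquad
T_\alpha = \frac{e^{(\alpha-1)D_\alpha} - 1}{\alpha-1},
\]
and $D_\infty(Z_n||Z) = \log\, {\rm ess\,sup}\,(p_n/\psi)$. These quantities are infinite if the law of
$Z_n$ is not absolutely continuous with respect to the law of $Z$. Throughout,
$\beta = \frac{\alpha}{\alpha-1}$.

The strength of these distances is shown by the weighted Csisz\'ar-Kullback-Pinsker (CKP)
inequality of Bobkov and Duggal (\cite{B-D}, Theorem 2.1). In our setting it says that,
for every measurable $w \geq 0$ and $T_\alpha = T_\alpha(Z_n||Z)$,
\[
\int w\,|p_n - \psi|\,dx \, \leq \, C_\alpha\, \big(\E\, w(Z)^\beta\big)^{1/\beta}\,
\max\big\{T_\alpha^{1/2},T_\alpha^{1/\alpha}\big\}. \tag{1.2}
\]
The earlier bounds of Bolley and Villani \cite{B-V} use the relative entropy $D = D_1$, but they
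require exponential moments of the weight. So (1.2) is most useful when the reference measure has
heavy tails. The non-Gaussian stable laws are the basic examples of such measures, and one is led to
ask when $D_\alpha(Z_n||Z) \to 0$ for $s<2$.

For $\alpha=1$, Barron \cite{Ba} proved that the relative entropy tends to zero in the central
limit theorem as soon as it is finite for some $n$. Bobkov, Chistyakov and G\"otze extended this
to non-extremal stable laws on the line \cite{B-C-G1}, and treated the Fisher information in
\cite{B-C-G2}. For quantitative entropic bounds, see \cite{To}, \cite{E}.

For $1<\alpha<\infty$, the Gaussian case was solved in \cite{B-C-G3}. If $X$ has mean zero and
identity covariance, $a_n=0$ and $b_n = \sqrt n$, then $D_\alpha(Z_n||Z) \to 0$ if and only if
this divergence is finite for some $n$ and
\[
\E\, e^{\langle t,X\rangle} < e^{\beta |t|^2/2} \quad {\rm for \ all} \ t \neq 0. \tag{1.3}
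\]
The infinite order and lattice summands are considered in \cite{B-G} and \cite{F-L}; see also the
survey \cite{B-C-G4}. We are not aware of any such criterion for $s<2$ and $\alpha>1$.

\vskip5mm
\section{{\bf R\'enyi Divergence from Stable Laws}}

\noindent
From now on, (1.1) is assumed to hold with $0<s<2$. First we consider the stable laws for which
\[
c\,(1+|x|)^{-d-s} \leq \psi(x) \leq C\,(1+|x|)^{-d-s}, \quad x \in \R^d, \tag{2.1}
\]
with some $c,C>0$. On the line, these are exactly the non-extremal (not totally skewed) laws, and
then $\psi(x) \sim c_\pm |x|^{-1-s}$ as $x \to \pm\infty$, cf. \cite{Z}. In $\R^d$, (2.1) holds for
rotation invariant laws, and more generally for symmetric laws whose spectral measure has a density
bounded away from zero and infinity \cite{C-K}. Put $Q_k = k + [0,1)^d$ for $k \in \Z^d$.

\vskip4mm
{\bf Theorem 2.1.} {\sl Assume $(2.1)$, and let $1<\alpha<\infty$. Then $D_\alpha(Z_n||Z) \to 0$,
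if and only if $D_\alpha(Z_n||Z)$ is finite for some $n$, and
\[
\lim_{M \to \infty}\, \limsup_{n \to \infty} \sum_{|k|>M} |k|^{(d+s)(\alpha-1)}\,
\big(n\,\P\{X \in b_n Q_k\}\big)^\alpha = 0. \tag{2.2}
\]
}

\vskip2mm
The theorem applies to the whole domain of attraction, with any admissible $a_n$ and $b_n$.
The condition (2.2) involves no convolutions. It says that the tail of $X$ must not be too
concentrated on cubes which are small compared with their distance from the origin. Whether it
is a real restriction depends on the position of $\alpha$ relative to a critical order.

\vskip4mm
{\bf Theorem 2.2.} {\sl Assume $(2.1)$, and let $1<\alpha<1+\frac{s}{d}$. The following
properties are equivalent:

$a)$ $D_\alpha(Z_n||Z) \to 0$;

$b)$ $D_\alpha(Z_n||Z)$ is finite for some $n$;

$c)$ $Z_n$ has a bounded density for some $n$.
}

\vskip4mm
{\bf Theorem 2.3.} {\sl Let $Z$ satisfy $(2.1)$, and let $1+\frac{s}{d} \leq \alpha_0<\infty$.
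There is a random vector $X$ with a bounded density, satisfying $(1.1)$ with $b_n = n^{1/s}$, such
that $D_\alpha(Z_n||Z)$ is finite for all $n \geq 1$ and all $\alpha<\infty$, and
\[
\lim_{n \to \infty} D_\alpha(Z_n||Z) = 0 \quad (1<\alpha<\alpha_0), \qquad
\limsup_{n \to \infty} D_{\alpha_0}(Z_n||Z) = \infty.
\]
}

\vskip2mm
Thus, under (2.1), Barron's principle that finiteness implies convergence holds for a finite order
$\alpha>1$ exactly when $\alpha<1+s/d$. Below this value, all orders have the same domain of
attraction, and from this value on, the domains are all different. In particular, on the line the
principle holds for Pearson's $\chi^2$-distance $T_2$ if and only if $s>1$, so it fails for the
Cauchy law. The Gaussian criterion (1.3) has no such threshold.

For the infinite order, one can compute the upper limit of the divergence. Put
\[
\Theta = \lim_{M \to \infty}\,\limsup_{n \to \infty}\, \sup_{|x|>M}\,
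\frac{n\,\P\{x \leq X/b_n < x+1\}}{\psi(x)}. \tag{2.3}
\]

\vskip2mm
{\bf Theorem 2.4.} {\sl Let $d=1$ and let $Z$ be non-extremal. If $D_\infty(Z_n||Z)$ is finite for
some $n$, then
\[
\limsup_{n \to \infty} D_\infty(Z_n||Z) = \log\, \max(1,\Theta).
\]
Hence $D_\infty(Z_n||Z) \to 0$, if and only if it is finite for some $n$ and $\Theta \leq 1$.
}

\vskip4mm
Finally, let $Z$ be an extremal stable law on the line. By symmetry, we may take it skewed to the
right. Its right tail is polynomial, while $\E\, e^{-tZ}<\infty$ for all $t>0$. As in the Gaussian
theorem, we use the {\it standard normalization}: $b_n = n^{1/s}$, and $a_n$ is chosen so that
$Z_n$ has the law of $Z$ whenever $X$ does.

\vskip4mm
{\bf Theorem 2.5.} {\sl Let $d=1$, let $Z$ be extremal and skewed to the right, and let $(1.1)$ hold
with the standard normalization. For $1<\alpha<\infty$, we have $D_\alpha(Z_n||Z) \to 0$, if and only
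if $D_\alpha(Z_n||Z)$ is finite for some $n$, the condition $(2.2)$ holds, and
\[
\E\, e^{-tX} < \big(\E\, e^{-\beta t Z}\big)^{1/\beta} \quad for \ all \ t>0. \tag{2.4}
\]
If $\alpha<1+s$, the condition $(2.2)$ may be omitted.
}

\vskip4mm
For a standard normal $Z$, the right-hand side of (2.4) is $e^{\beta t^2/2}$, as in (1.3).
The condition (2.4) cannot be omitted for any $\alpha>1$ (see the end of Section 10). For extremal
laws, we do not treat other normalizations or the infinite order.

The heavy tails will be handled by singling out the largest summand. This is the classical principle
of one big jump, cf. \cite{D-D-S}, where local asymptotics are obtained under local regularity of
the tails. No such regularity is available here. It is replaced by the pointwise bound of
Lemma 5.2, which leads to a sublinear recursion for weighted norms of $p_n$. A threshold of a similar
kind is known in the strong renewal theorem, where a local condition on the tail is needed exactly
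when $s \leq 1/2$; see Caravenna and Doney \cite{C-D}. The example in Section 7 is in the spirit of the
counterexamples of that theory. For the light tail we use the Esscher transform, as was done for
the normal law in \cite{B-G}.

\vskip5mm
\section{{\bf Weighted Total Variation Distances}}

\noindent
By duality, the supremum of the left-hand side of (1.2) over all weights with $\E\, w(Z)^\beta \leq 1$
is the norm of $p_n/\psi - 1$ in $L^\alpha(\psi\,dx)$. Therefore, for $\alpha<\infty$,
\[
D_\alpha(Z_n||Z) \to 0 \quad \Longleftrightarrow \quad
\int |p_n - \psi|^\alpha\,\psi^{1-\alpha}\,dx \to 0, \tag{3.1}
\]
as is also shown in \cite{B-C-G3}, Proposition 3.2. The above theorems thus describe how far (1.1)
extends to unbounded and irregular test functions.

\vskip4mm
{\bf Corollary 3.1.} {\sl Assume $(2.1)$, and let $Z_n$ have a bounded density for some $n$.
If $\beta>1+\frac{d}{s}$, there are numbers $\ep_n \to 0$ such that, for all large $n$ and all
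measurable $w \geq 0$,
\[
\int w\,|p_n - \psi|\,dx \leq \ep_n\,\big(\E\, w(Z)^\beta\big)^{1/\beta}. \tag{3.2}
\]
In particular, $\E\, u(Z_n) \to \E\, u(Z)$ whenever $\E\,|u(Z)|^\beta<\infty$. For
$\beta = 1+\frac{d}{s}$, the last conclusion fails for some $X$ with a bounded density and some $u$.
}

\vskip4mm
Indeed, (3.2) follows from (1.2) and Theorem 2.2. For the last claim, take $X$ from Theorem 2.3 with
$\alpha_0 = 1+s/d$. The functionals $u \mapsto \E\, u(Z_n)$ on $L^{1+d/s}(\psi\,dx)$ have finite but
unbounded norms, and the uniform boundedness principle applies.

If the tails are regular, there is no restriction on the exponent.

\vskip4mm
{\bf Corollary 3.2.} {\sl Assume $(2.1)$, and let $X$ have a bounded density $p$ such that
$p(x) \leq C\,|x|^{-d}\,\P\{|X|>|x|\}$ for large $|x|$. Then $D_\alpha(Z_n||Z) \to 0$ for all
$\alpha<\infty$, and $(3.2)$ holds for all $\beta>1$.
}

\vskip4mm
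On the line, this covers all bounded densities which are monotone near $\pm\infty$. For regularly
varying densities, the statement is close to known local theorems with large deviations
\cite{N-Z}. It is proved in Section 6.

\vskip5mm
\section{{\bf Truncation and the Local Limit Theorem}}

\noindent
Below, $\|\cdot\|_\alpha$ is the norm in $L^\alpha(\R^d,dx)$, and $c,C$ denote positive constants
which do not depend on $n$. Suppressing the dependence on $n$, write
\[
Y = X/b_n, \qquad Y_i = X_i/b_n, \qquad Y_i' = Y_i\,1_{\{|Y_i| \leq 1\}},
\]
and put $y_n = \E\, Y_1'$.

We use the classical description of domains of attraction (\cite{I-L}, \cite{M-S}). Under (1.1),
the function $\P\{|X|>x\}$ is regularly varying with index $-s$, the sequence $b_n$ is regularly
varying with index $1/s$, and $n\,\P\{|X|>b_n\}$ has a finite positive limit. By Karamata's theorem
\cite{B-G-T}, it follows that
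\[
\sup_n\, n\,\E \min\big(|Y|^2,|Y|^r\big) < \infty, \quad 0 \leq r<s. \tag{4.1}
\]
In the decomposition
\[
Z_n = \sum_{i=1}^n (Y_i' - y_n) + \sum_{i=1}^n (Y_i - Y_i') + (n y_n - a_n),
\]
the first sum has a bounded second moment, and the second has a bounded moment of any order
$0<r<\min(s,1)$, by (4.1). Since $Z_n$ is tight,
\[
\sup_n |n y_n - a_n| < \infty. \tag{4.2}
\]

The next lemma is a form of Gnedenko's local limit theorem. We recall the standard proof, so as to
cover all dimensions.

\vskip4mm
{\bf Lemma 4.1.} {\sl If $\|p_m\|_\alpha<\infty$ for some $m$ and some $1<\alpha\leq\infty$, then
$Z_n$ has a bounded continuous density for all large $n$, and $\|p_n - \psi\|_\infty \to 0$.
}

\vskip2mm
{\bf Proof.} Let $f$ be the characteristic function of $X$. By the Hausdorff-Young inequality,
$|f|^N$ is integrable for some $N$. Also $\sup_{|t| \geq \delta} |f(t)|<1$ for every $\delta>0$. Hence
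the integral of $|f(t/b_n)|^n$ over $|t| \geq \delta b_n$ tends to zero.

Choose $k_0$ such that, for $k \geq k_0$, we have $b_{k+1} \leq 2b_k$ and
$|f(u/b_k)|^k \leq e^{-c}$ whenever $1 \leq |u| \leq 2$. Put $\delta = 1/b_{k_0}$. Given $n \geq k_0$ and
$1 \leq |t| < \delta b_n$, let $k \geq k_0$ be the first index with $|t|\, b_k/b_n \geq 1$. Then
$k_0<k \leq n$ and $|t|\, b_k/b_n \leq 2$. By Potter's bound, $|t| \leq 2b_n/b_k \leq C(n/k)^{2/s}$. Thus
\[
|f(t/b_n)|^n \leq e^{-cn/k} \leq \exp\{-c'\,|t|^{s/2}\}.
\]
It remains to use Fourier inversion and dominated convergence.
\qed

\vskip3mm
Now remove the last summand, and put
\[
V_n = Z_n - Y_n, \qquad U_n = 1 + \frac{|V_n|}{\max(1,|Y_1|,\dots,|Y_{n-1}|)}.
\]
The pair $(U_n,V_n)$ is independent of $Y_n$, and $V_n \Rightarrow Z$. Moreover,
$V_n = \frac{b_{n-1}}{b_n}\,Z_{n-1} + o(1)$, where the last term is not random and
$b_{n-1}/b_n \to 1$. So, under the assumption of Lemma 4.1, the density $g_n$ of $V_n$ also converges
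to $\psi$ uniformly. Although $V_n$ has heavy tails, $U_n$ has moments of all orders, even in a local sense.

\vskip4mm
{\bf Lemma 4.2.} {\sl Under the assumption of Lemma 4.1, for all large $n$ and every $q>0$,
\[
g_n(x)\ \E\,(U_n^q \,|\, V_n = x) \leq C_q \quad a.e.
\]
}

{\bf Proof.} Split $\{1,\dots,n-1\}$ into sets $I_1$ and $I_2$ of size at least $n/3$, and let
\[
W_j = \Big|\sum_{i \in I_j} (Y_i' - y_n)\Big| + \#\{i \in I_j: |Y_i|>1\}, \quad j = 1,2.
\]
By (4.2), $U_n \leq C + W_1 + W_2$. The first term in $W_j$ involves bounded centered summands
with bounded total variance, and the second is binomial with bounded mean, by (4.1). So
$\E\, W_j^q \leq C_q$, by Rosenthal's inequality.

By Lemma 4.1 and the regular variation of $b_n$, both sums $\sum_{i \in I_j} Y_i$ have densities
bounded by a constant. Conditioning on the variables with indices in $I_1$, we get
\[
\E\, W_1^q\, 1_{\{V_n \in A\}} \leq C\, |A|\ \E\, W_1^q
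\]
for every Borel set $A$ of Lebesgue measure $|A|$. The same holds for $W_2$, and the claim follows.
\qed

\vskip5mm
\section{{\bf The Largest Summand. Weighted Bounds for Densities}}

\noindent
In this section (2.1) is not assumed. Let $1<\alpha\leq\infty$, with $\beta=1$ when $\alpha=\infty$.
Fix $\kappa>d/\beta$ and put
\[
w(x) = (1+|x|)^\kappa, \qquad \nu_n(A) = n\,\P\{Y \in A\}.
\]
Denote by $\Delta_n(M)$ the $\ell^\alpha$-norm of the family of numbers $w(k)\,\nu_n(Q_k)$, $|k|>M$.
We will compare it with the tails of $w p_n$ in $L^\alpha$.

Since $w(x+y) \leq C\,(w(x)+w(y))$, for non-negative $f$ and $g$ we have
\[
w \cdot (f*g) \leq C\,\big((wf)*g + f*(wg)\big). \tag{5.1}
\]
By Young's inequality, the class of probability densities with $\|wf\|_\alpha<\infty$ is therefore
closed under convolutions. It is also closed under translations and dilations.

\vskip4mm
{\bf Lemma 5.1.} {\sl For every $\ep>0$ there is $L$ such that, for all $n$ and all Borel sets
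$A \subset \{|x|>L\}$,
\[
\P\{{\rm dist}(Z_n,A) \leq L\} \geq (1-\ep)\,\nu_n(A). \tag{5.2}
\]
Consequently, for all large $M$ and all $n$ such that $p_n$ exists,
\[
\Delta_n(M) \leq C\,\big\|w p_n 1_{\{|x|>M/2\}}\big\|_\alpha. \tag{5.3}
\]
}

{\bf Proof.} By tightness and (4.1), choose $L$ with $\P\{|V_n|>L\} + n\,\P\{|Y|>L\} \leq \ep$ for all $n$.
The events
\[
\big\{Y_i \in A, \ |Z_n - Y_i| \leq L, \ |Y_j| \leq L \ {\rm for \ all} \ j \neq i\big\}, \quad 1 \leq i \leq n,
\]
are disjoint, and each has probability at least $(1-\ep)\,\P\{Y \in A\}$. This gives (5.2).

Take $\ep = 1/2$ and $A = Q_k$. By H\"older's inequality, $\nu_n(Q_k) \leq C\,\|p_n 1_{Q_k'}\|_\alpha$,
where $Q_k'$ is the $L$-neighborhood of $Q_k$. These neighborhoods have bounded overlap, and $w$ is
comparable to $w(k)$ on $Q_k'$. Hence (5.3) follows.
\qed

\vskip3mm
The converse rests on a pointwise bound. Let $d\lambda_{n,M} = w\,1_{\{|x|>M\}}\,d\nu_n$.

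\vskip4mm
{\bf Lemma 5.2.} {\sl Let $\|p_m\|_\alpha<\infty$ for some $m$. For all large $n$, and for all
$0<\theta<1$, $M \geq 1$ and $L \geq 0$, we have almost everywhere
\[
w p_n \leq \frac{C_M}{(1+|x|)^{d+1}} + w \cdot \big(\nu_n * (g_n 1_{\{|x| \leq L\}})\big)
+ C_\theta\, \lambda_{n,M} * \big(g_n^\theta\, 1_{\{|x|>L\}}\big). \tag{5.4}
\]
The constants do not depend on $L$, and $C_\theta$ does not depend on $M$.
}

\vskip2mm
{\bf Proof.} Given a Borel set $A$, we bound $\E\, w(Z_n) 1_{\{Z_n \in A\}}$ by splitting the
expectation into three parts.

On the event $\max_{i \leq n} |Y_i| \leq M$, we have $1+|Z_n| \leq 2MU_n$. Conditioning on $Y_n$ and
using Lemma 4.2, we get
\[
\E\,(1+|Z_n|)^q\, 1_{\{Z_n \in A,\ \max |Y_i| \leq M\}} \leq (2M)^q\, C_q\,|A|.
\]
With $q = \kappa+d+1$, this gives the first term in (5.4).

By symmetry, the remaining part is at most $n$ times the expectation over the event where
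$|Y_n|>M$ and $|Y_n| = \max_{i \leq n} |Y_i|$. The part of this event where $|V_n| \leq L$ gives the
second term, since $Z_n = Y_n+V_n$ is a sum of independent vectors.

On the part where $|V_n|>L$, we use $|V_n| \leq (U_n - 1)\,|Y_n|$, which implies
\[
w(Z_n) \leq w(Y_n)\,U_n^\kappa.
\]
Put $H_q(x) = \E\,(U_n^q\,|\,V_n=x)$. By independence, this part contributes at most the integral over
$A$ of $\lambda_{n,M} * (g_n H_\kappa 1_{\{|x|>L\}})$. For $q = \kappa/(1-\theta)$, Jensen's inequality
and Lemma 4.2 give
\[
g_n H_\kappa \leq g_n H_q^{1-\theta} = g_n^\theta\,(g_n H_q)^{1-\theta} \leq C_\theta\, g_n^\theta.
\]
This yields the third term.
\qed

\vskip4mm
{\bf Proposition 5.3.} {\sl Suppose that $\|w p_m\|_\alpha<\infty$ for some $m$, and that
$\limsup_n \Delta_n(M_0)<\infty$ for some $M_0>0$. Then $\limsup_n \|w p_n\|_\alpha<\infty$.
If in addition $\limsup_n \Delta_n(M) \to 0$ as $M \to \infty$, then
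\[
\lim_{R \to \infty}\, \limsup_{n \to \infty}\, \big\|w p_n 1_{\{|x|>R\}}\big\|_\alpha = 0. \tag{5.5}
\]
}

{\bf Proof.} We need Young's inequality for amalgams (cf. \cite{F-S}): for a positive measure $\lambda$
and a function $g \geq 0$,
\[
\|\lambda * g\|_\alpha \leq 2^d\, \big\|(\lambda(Q_k))_k\big\|_{\ell^\alpha} \sum_{j \in \Z^d} \|g 1_{Q_j}\|_\alpha.
\tag{5.6}
\]
To see this, fix $j$. The function $(\lambda|_{Q_k}) * (g 1_{Q_j})$ has norm at most
$\lambda(Q_k)\,\|g 1_{Q_j}\|_\alpha$ and vanishes outside $k+j+[0,2)^d$. Each point lies in $2^d$ of
these cubes. Summing first over $k$ and then over $j$ gives (5.6).

Put $A_n = \|w p_n\|_\alpha$. For $0<\theta<1$, let $\gamma$ be the exponent conjugate to $\alpha/\theta$.
As $\theta \to 1$, we have $\kappa\theta\gamma \to \kappa\beta>d$. Fix $\theta<1$ such that
$\sum_j w(j)^{-\theta\gamma}<\infty$. By Jensen's and H\"older's inequalities,
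\[
\sum_j \|g_n^\theta 1_{Q_j}\|_\alpha \leq C \sum_j w(j)^{-\theta}\,\|w g_n 1_{Q_j}\|_\alpha^\theta
\leq C\,\|w g_n\|_\alpha^\theta \leq C A_{n-1}^\theta.
\]
The last step uses the affine relation between $V_n$ and $Z_{n-1}$.

Now apply (5.4) with $L=0$ and with $M+\sqrt d$ in place of $M$. Together with (5.6), it gives,
for large $n$ and all $R \geq 0$,
\[
\big\|w p_n 1_{\{|x|>R\}}\big\|_\alpha \leq \frac{C_M}{1+R} + C\,\Delta_n(M)\,A_{n-1}^\theta, \tag{5.7}
\]
where $C$ does not depend on $M$. For $R=0$ and $M = M_0$, we obtain
\[
A_n \leq C\,(1 + A_{n-1}^\theta) \quad {\rm for \ all \ large} \ n.
\]
By (5.1), $A_n$ is finite whenever $n$ is a multiple of $m$. Start the recursion from a large multiple.
Since $\theta<1$, the sequence $A_n$ stays bounded from there on. Returning to (5.7) and letting
$n$, $R$ and $M$ tend to infinity in this order, we get (5.5).
\qed

\vskip5mm
\section{{\bf Proof of Theorems 2.1--2.2}}

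\noindent
From now on, $\kappa = (d+s)/\beta$. For finite $\alpha$, we then have
$w(x)^\alpha = (1+|x|)^{(d+s)(\alpha-1)}$. So (2.2) says that $\limsup_n \Delta_n(M) \to 0$ as
$M \to \infty$, and (2.1) says that $\psi^{1-\alpha}$ is comparable to $w^\alpha$.

\vskip3mm
{\bf Proof of Theorem 2.1.} Suppose that $D_\alpha(Z_n||Z) \to 0$. By the upper bound in (2.1),
$w^\alpha \leq C\psi^{1-\alpha}$. Hence, by (3.1),
\[
\limsup_{n \to \infty}\, \big\|w p_n 1_{\{|x|>R\}}\big\|_\alpha \leq C\,\P\{|Z|>R\}^{1/\alpha},
\]
and (2.2) follows from (5.3).

Conversely, if $D_\alpha(Z_m||Z)$ is finite, then so is $\|w p_m\|_\alpha$. By Lemma 4.1, for every $R$,
\[
\int_{|x| \leq R} p_n^\alpha\,\psi^{1-\alpha}\,dx \to \P\{|Z| \leq R\} \leq 1.
\]
The integral over $|x|>R$ is at most $C\,\|w p_n 1_{\{|x|>R\}}\|_\alpha^\alpha$. Under (2.2),
Proposition 5.3 therefore gives $\limsup_n \int p_n^\alpha \psi^{1-\alpha}\,dx \leq 1$.
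\qed

\vskip3mm
{\bf Proof of Theorem 2.2.} The inequality $\alpha<1+s/d$ is equivalent to $\kappa<s$. Choose
$\kappa<r<s$. The $\ell^\alpha$-norm is dominated by the $\ell^1$-norm. So, by (4.1), for large $M$,
\[
\Delta_n(M) \leq C\,n\,\E\,|Y|^\kappa\, 1_{\{|Y|>M/2\}} \leq C M^{\kappa - r}. \tag{6.1}
\]
Thus (2.2) holds, and $a)$ is equivalent to $b)$ by Theorem 2.1. By Lemma 4.1, $b)$ implies $c)$.

Finally, let $p_m$ be bounded. Since $\kappa<s$, we have $\|w p_m\|_1<\infty$. By (5.1),
\[
\|w \cdot (p_m * p_m)\|_\alpha \leq C\,\|w p_m\|_1\,\|p_m\|_\alpha < \infty,
\]
so that $D_\alpha(Z_{2m}||Z)$ is finite.
\qed

\vskip3mm
{\bf Proof of Corollary 3.2.} Choose $0<r<s$ with $\alpha(s-r)<s$. By (4.1),
$n\,\P\{|Y|>x\} \leq C x^{-r}$ for $x \geq 1$. The assumption on $p$ then gives
$p(x) \leq C\,(1+|x|)^{-d-r}$, and $\nu_n(Q_k) \leq C\,|k|^{-d-r}$ for large $|k|$. Since
\[
(d+s)(\alpha-1) - (d+r)\,\alpha < -d,
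\]
the norm $\|wp\|_\alpha$ is finite and (2.2) holds. It remains to apply Theorem 2.1 and (1.2).
\qed

\vskip5mm
\section{{\bf Proof of Theorem 2.3 (the Critical Order)}}

\noindent
We add narrow peaks to the tail of $\psi$. Put $\eta = d - (d+s)/\alpha_0$, so that $0 \leq \eta<d$.
For integers $j \geq j_0$ and $j \leq i<2j$, let
\[
h_j = 2^{j^2}, \qquad R_{ij} = 2^i h_j, \qquad m_{ij} = \frac{2^{-\eta i}\,R_{ij}^{-s}}{\log j}.
\]
The numbers $R_{ij}$ are distinct powers of 2, and the cubes
$B_{ij} = (R_{ij},0,\dots,0) + [0,h_j)^d$ are disjoint. Let $X$ have the density
\[
p = \psi + \zeta - c_0\,\psi\, 1_{\{|x| \leq 1\}}, \qquad \zeta = \sum_{i,j} m_{ij}\,h_j^{-d}\,1_{B_{ij}}.
\]
Here $c_0$ is determined by $\int p\,dx = 1$, and $j_0$ is so large that $c_0 \leq 1$.

The density $p$ is bounded, and $\int_{|x|>r} \zeta\,dx = o(r^{-s})$ as $r \to \infty$. Hence, for
$b_n = n^{1/s}$, the measures $\nu_n$ converge to the L\'evy measure of $Z$ outside every ball around
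the origin. By the classical criterion (\cite{M-S}), (1.1) holds with suitable $a_n$. For every
$\alpha<\infty$,
\[
\|w\zeta\|_\alpha^\alpha \leq C \sum_{i,j} 2^{id(\alpha-1)}\,R_{ij}^{-s} < \infty,
\]
because $i<2j$ and $R_{ij} \geq 2^{j^2}$. By (5.1), all divergences $D_\alpha(Z_n||Z)$ are finite.

\vskip2mm
{\bf Case} $\alpha = \alpha_0$. Take $n = \lceil h_j^s \rceil$ with $j$ large, so that
$h_j \leq b_n \leq 2h_j$. Each $B_{ij}$ meets at most $2^d$ cubes $b_n Q_k$, all with $|k|$ comparable
to $2^i$. Different values of $i$ give different cubes. For each $i$, one of them satisfies
\[
\nu_n(Q_k) \geq 2^{-d}\, n\, m_{ij} \geq \frac{2^{-d}\ 2^{-(\eta+s)i}}{\log j}.
\]
Since $(d+s)(\alpha_0-1) = (\eta+s)\,\alpha_0$, for any fixed $M$ and all large $j$ we get
\[
\Delta_n(M)^{\alpha_0} \geq c\,j\,(\log j)^{-\alpha_0}.
\]
By (5.3), $D_{\alpha_0}(Z_n||Z) \to \infty$ along this subsequence.

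\vskip2mm
{\bf Case} $\alpha<\alpha_0$. We check (2.2). By Minkowski's inequality, the contributions of $\psi$ and
of the peaks to $\Delta_n(M)$ may be estimated separately. By (2.1), the contribution of $\psi$ is at most
$CM^{-s/\alpha}$.

Consider one peak, and put $R = R_{ij}$, $H = \max(h_j,b_n)$ and $\ell = R/b_n$. For large $M$, it
contributes only if $\ell \geq cM$. It then meets at most $C\,(H/b_n)^d$ cubes $b_n Q_k$, all with $|k|$
comparable to $\ell$, and it gives each of them a mass at most $m_{ij}\,(b_n/H)^d$. Also,
$n\, m_{ij} \leq (R/H)^{-\eta}\,\ell^{-s}$. So the $\alpha$-th power of its contribution is at most
\[
C\,\ell^{(d+s)(\alpha-1) - s\alpha}\,\Big(\frac{R}{H}\Big)^{-\eta\alpha} \Big(\frac{b_n}{H}\Big)^{d(\alpha-1)}
= \, C\,\ell^{-s}\,\Big(\frac{R}{H}\Big)^{d(\alpha-1) - \eta\alpha}.
\]
Here $1 \leq R/H \leq \ell$, and $d(\alpha-1) - \eta\alpha<s$ since $\alpha<\alpha_0$. Thus the
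contribution is at most $C\ell^{-\ep}$ for some $\ep>0$. Summing over the distinct dyadic values of $R$,
we obtain $\sup_n \Delta_n(M) \leq C\,(M^{-s/\alpha} + M^{-\ep})$. By Theorem 2.1,
$D_\alpha(Z_n||Z) \to 0$.
\qed

\vskip5mm
\section{{\bf Proof of Theorem 2.4 (the Case $\alpha=\infty$)}}

\noindent
Here $d=1$ and $w(x) = (1+|x|)^{1+s}$, so that $w\psi$ is bounded away from zero and infinity.
For $\delta>0$, put
\[
\Theta(\delta) = \lim_{M \to \infty}\,\limsup_{n \to \infty}\, \sup_{|x|>M}\,
\frac{\nu_n([x,x+\delta))}{\delta\,\psi(x)}.
\]
First we show that $\Theta(\delta) = \Theta$ for all $\delta$. Given $\delta,\delta'>0$ and
$\ell>\delta/\delta'$, let $n' = \lceil \ell^s n \rceil$ and $x' = x\, b_n/b_{n'}$. Since
$b_{n'}/b_n \to \ell$, for large $n$ we have
\[
\nu_n([x,x+\delta)) \leq \frac{n}{n'}\ \nu_{n'}([x',x'+\delta')).
\]
Moreover, $\psi(x')/\psi(x) \to \ell^{1+s}$ as $n,|x| \to \infty$. Hence
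$\Theta(\delta) \leq \Theta(\delta')\,\ell\delta'/\delta$. Letting $\ell \downarrow \delta/\delta'$ and
exchanging $\delta$ and $\delta'$ proves the claim.

\vskip2mm
{\bf Lower bound.} Let $J = \limsup_n\, {\rm ess\,sup}\,(p_n/\psi)$. Clearly $J \geq 1$. Apply (5.2) to
$A = [x,x+\delta)$. Since $\psi(x+y)/\psi(x) \to 1$ as $|x| \to \infty$, uniformly for bounded $y$, we get
\[
(1-\ep)\,\delta\,\Theta \leq (\delta+2L)\,J.
\]
Letting $\delta \to \infty$ and then $\ep \to 0$ gives $J \geq \Theta$.

\vskip2mm
{\bf Upper bound.} We may assume that $\Theta<\infty$. Then $\limsup_n \Delta_n(M_0)<\infty$ for some
$M_0$, and Proposition 5.3 gives $g_n \leq C/w$ for large $n$. Apply (5.4) with $M = M_0+1$ and with
$\theta(1+s)>1$, and divide it by $w\psi$. Estimating the last term by (5.6), we get
\[
\frac{p_n(x)}{\psi(x)} \leq \frac{C}{(1+|x|)^2} +
\frac{1}{\psi(x)} \int_{|x-y| \leq L} g_n(x-y)\,d\nu_n(y) + C \sum_{|j|>L-1} w(j)^{-\theta}.
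\]
Cover $[x-L,x+L]$ by consecutive intervals of length $\delta$, and recall that $g_n \to \psi$ uniformly.
Take the supremum of the middle term over $|x|>R$, and let $n \to \infty$ and then $R \to \infty$.
The upper limit is at most $\Theta(\delta) = \Theta$ times an upper Riemann sum of $\psi$, with mesh $\delta$,
over a bounded interval. Letting $\delta \to 0$ and then $L \to \infty$, we find that
\[
\lim_{R \to \infty}\, \limsup_{n \to \infty}\ \underset{|x|>R}{\rm ess\,sup}\ \frac{p_n(x)}{\psi(x)} \leq \Theta.
\]
On $[-R,R]$, the ratio tends to 1 uniformly, by Lemma 4.1. Hence $J \leq \max(1,\Theta)$.
\qed

\vskip5mm
\section{{\bf Esscher Transforms of Extremal Stable Laws}}

\noindent
We turn to the setting of Theorem 2.5. An increasing affine map applied to both $X$ and $Z$ acts on
$Z_n$ in the same way, and it preserves the divergences and (2.4). So, when studying the left tail, we may
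assume (\cite{S-T}, Proposition 1.2.12) that $\E\, e^{-tZ} = e^{K(t)}$ for $t>0$, where
\[
K(t) = \frac{t^s}{s(s-1)} \quad (s \neq 1), \qquad K(t) = t \log t \quad (s=1).
\]
Put
\[
e_t(x) = e^{-tx - K(t)}, \qquad \psi_t = e_t\,\psi, \qquad x_t = -K'(t), \qquad \sigma_t = t^{s/2-1}.
\]
Thus $\psi_t$ is a probability density with mean $x_t$ and variance $K''(t) = \sigma_t^2$. As
$t \to \infty$, $\sigma_t$ decreases to zero and $x_t$ decreases to the left endpoint $x_\infty$ of the
support of $Z$. This endpoint is $0$ for $s<1$ and $-\infty$ for $s \geq 1$.

Let
\[
\rho(u) = \E\, e_u(X)^{1/\beta}, \quad u>0.
\]
The condition (2.4) means that $\rho(u)<1$ for all $u>0$. Under the standard normalization,
$K(t) = t a_n + nK(t/b_n)$. Therefore
\[
e_t(Z_n) = \prod_{i=1}^n e_{t/b_n}(X_i), \qquad \E\, e_t(Z_n)^{1/\beta} = \rho(t/b_n)^n. \tag{9.1}
\]

\vskip2mm
{\bf Lemma 9.1.} {\sl For $t \geq \delta>0$, we have $\|\psi_t\|_\infty \leq C_\delta/\sigma_t$. There is
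$t_0$ with $t_0^{s/2} \geq 2$ such that, for $t \geq t_0$,
\[
\psi_t(x) \geq \frac{c}{\sigma_t} \quad (|x - x_t| \leq 2\sigma_t), \qquad
\psi_t(x) \leq \frac{C}{\sigma_t}\,e^{-|x-x_t|/\sigma_t} \quad (x \in \R). \tag{9.2}
\]
}

{\bf Proof.} Put $\tau = t^s$ and $G(z) = K(1+z) - K(1) - K'(1)z$. For complex $z$ with
${\rm Re}\,z>-\sqrt\tau$,
\[
\int e^{-z(x-x_t)/\sigma_t}\,\psi_t(x)\,dx = \exp\big\{\tau\, G(z/\sqrt\tau)\big\}.
\]
The function ${\rm Re}\,G(iv)$ is negative for real $v \neq 0$, since $e^{G(iv)}$ is the characteristic
function of a density. It is equivalent to $-v^2/2$ at zero and to $-c\,|v|^s$ at infinity. Hence
\[
\tau\,{\rm Re}\,G(iv/\sqrt\tau) \leq -c_\delta \min(v^2,|v|^s), \quad t \geq \delta.
\]
Fourier inversion now gives the first claim. It also shows that $\sigma_t\psi_t(x_t+\sigma_t y)$ converges
uniformly to the standard normal density as $t \to \infty$, which gives the lower bound in (9.2).

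For the upper bound, let $z = \pm 1$ and $t' = t+z/\sigma_t$. Then $t/2 \leq t' \leq 3t/2$, and
\[
\psi_t(x) = \psi_{t'}(x)\,\exp\big\{z(x-x_t)/\sigma_t + \tau\, G(z/\sqrt\tau)\big\}
\leq \frac{C}{\sigma_t}\,e^{z(x-x_t)/\sigma_t}.
\]
It remains to choose the sign of $z$.
\qed

\vskip3mm
This allows us to replace the weight $\psi^{1-\alpha}$ by a mixture of exponential weights, which
behave well under convolutions.

\vskip4mm
{\bf Lemma 9.2.} {\sl For every $T \geq t_0$ and every measurable $p \geq 0$,
\[
\int_{x_\infty}^{x_T} p^\alpha\,\psi^{1-\alpha}\,dx \leq
C \int_T^\infty \sigma_t^\alpha\,\big\|e_t^{1/\beta} p\big\|_\alpha^\alpha\,dt. \tag{9.3}
\]
}

{\bf Proof.} Write $x = x_u$ with $u \geq T$. If $u \leq t \leq u+1/\sigma_u$, then
$\frac23\,\sigma_u \leq \sigma_t \leq \sigma_u$ and $|x-x_t| \leq \sigma_u \leq 2\sigma_t$. By (9.2),
$1/\psi(x) \leq C\sigma_t\, e_t(x)$. Raising this to the power $\alpha-1$ and averaging over $t$, we get
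\[
\psi(x)^{1-\alpha} \leq C \int_T^\infty \sigma_t^\alpha\, e_t(x)^{\alpha-1}\,dt.
\]
Multiply by $p(x)^\alpha$, integrate, and use $\alpha - 1 = \alpha/\beta$.
\qed

\vskip3mm
The next lemma is a stable counterpart of Proposition 4.3 and Corollary 5.2 in \cite{B-C-G3}.

\vskip4mm
{\bf Lemma 9.3.} {\sl Let $D_\alpha(Z_m||Z)$ be finite. Then $\rho$ is finite and continuous on $(0,\infty)$,
$\rho(u) \to 0$ as $u \to \infty$, and
\[
\int_1^\infty \rho(u)^{\alpha m}\,\sigma_u\,du<\infty. \tag{9.4}
\]
Moreover, $\|e_t^{1/\beta} p_m\|_\alpha^\alpha \leq C_\delta\,\sigma_t^{1-\alpha}$ for $t \geq \delta>0$.
}

\vskip2mm
{\bf Proof.} The function $h = p_m\psi^{-1/\beta}$ belongs to $L^\alpha(x_\infty,\infty)$, and
$e_t^{1/\beta} p_m = h\,\psi_t^{1/\beta}$. So the last claim follows from Lemma 9.1. By (9.1),
\[
\rho(t/b_m)^m = \int h\,\psi_t^{1/\beta}\,dx \leq \|h\|_\alpha.
\]
Thus $\E\, e^{-uX}$ is finite for all $u>0$, and $\rho$ is continuous.

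Put $k_t(x) = \exp\{-|x-x_t|/(\beta\sigma_t)\}$. For $t \geq t_0$, (9.2) and H\"older's inequality give
\[
\rho(t/b_m)^{\alpha m} \leq C\sigma_t^{1-\alpha} \Big(\int h\,k_t\,dx\Big)^\alpha \leq C \int h^\alpha\,k_t\,dx.
\]
Since $k_t(x) \to 0$ for every $x>x_\infty$, dominated convergence shows that $\rho$ vanishes at infinity.

For (9.4), it suffices to bound $\int_{t_0}^\infty k_t(x)\,\sigma_t\,dt$ uniformly in $x>x_\infty$. If
$x \geq x_{t_0}$, then $k_t(x) \leq k_t(x_{t_0})$. So we may take $x = x_u$ with $u \geq t_0$. Then
\[
\frac{|x_u - x_t|}{\sigma_t} = t^{s/2}\,\Big|\int_1^{u/t} r^{s-2}\,dr\Big|
\geq c\,\min\big(t^{s/2},\,|t^{s/2} - u^{s/2}|\big).
\]
In the variable $v = t^{s/2}$ we have $\sigma_t\,dt = \frac{2}{s}\,dv$. The integral is therefore at most
$\frac2s \int_0^\infty (e^{-cv} + e^{-c\,|v - u^{s/2}|})\,dv \leq C$.
\qed

\vskip5mm
\section{{\bf Proof of Theorem 2.5}}

\noindent
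For the law of $Z$, the upper bound in (2.1) holds on the whole line, and the lower bound holds on
every half-axis $[x_0,\infty)$ with $x_0>x_\infty$, cf. \cite{Z}.

\vskip2mm
{\bf Necessity.} Let $D_\alpha(Z_n||Z) \to 0$. The derivation of (2.2) in Section 6 used only the upper
bound in (2.1), so it remains valid. Fix $u>0$ and apply the CKP inequality (1.2) to the weight
$e_t^{1/\beta}$ with $t = ub_n$. Since $\E\, e_t(Z) = 1$, (9.1) gives
\[
\rho(u)^n - \big(\E\, e_u(Z)^{1/\beta}\big)^n \to 0.
\]
By Jensen's inequality, $\E\, e_u(Z)^{1/\beta}<1$. Hence $\rho(u)<1$, which is (2.4).

\vskip2mm
{\bf Sufficiency.} Let $D_\alpha(Z_m||Z)$ be finite. Then $\|w p_m\|_\alpha<\infty$. By Lemma 4.1 and
Proposition 5.3, exactly as in Section 6,
\[
\limsup_{n \to \infty} \int_{x_0}^\infty p_n^\alpha\,\psi^{1-\alpha}\,dx \leq 1
\quad {\rm for \ every} \ x_0>x_\infty.
\]
It remains to treat the left tail, for which we adopt the conventions of Section 9. If $s<1$, then
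$a_n=0$ and $Z_m \geq 0$ a.s. So $X \geq 0$ a.s., and no $Z_n$ has mass to the left of $x_\infty$. In view of
Lemma 9.2, it is enough to show that
\[
\lim_{T \to \infty}\,\limsup_{n \to \infty} \int_T^\infty \sigma_t^\alpha\,
\big\|e_t^{1/\beta} p_n\big\|_\alpha^\alpha\,dt = 0. \tag{10.1}
\]

Write $u = t/b_n$. By (9.1), $e_t^{1/\beta} p_n$ is the density of $Z_n$ under the product measure in which
the law of each $X_i$ is multiplied by $e_u^{1/\beta}$. Each factor has total mass $\rho(u)$. For
$m \leq k \leq n$, the variable $Z_n$ is the sum of $(b_k/b_n)\,Z_k$ and of a function of
$X_{k+1},\dots,X_n$. So Young's inequality gives
\[
\big\|e_t^{1/\beta} p_n\big\|_\alpha \leq \Big(\frac{b_n}{b_k}\Big)^{1/\beta}\,
\big\|e_{ub_k}^{1/\beta}\, p_k\big\|_\alpha\ \rho(u)^{n-k}. \tag{10.2}
\]
We will choose $k$ depending on $t$.

First we check that $\sup_n \E\, e^{-vZ_n}<\infty$ for every $v>0$. If $b_n \geq v$, then
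\[
e^{-vY_1} \leq e^{-vY_1'} + e^{-b_n}\,e^{-2X_1}.
\]
By Lemma 9.3, the last term has expectation $O(e^{-b_n}) = o(1/n)$. By Taylor's formula and (4.1),
$\E\, e^{-v(Y_1' - y_n)} \leq 1+C_v/n$. Hence $\E\, e^{-v(Y_1-y_n)} \leq 1+C_v'/n$, and the claim follows
from (4.2).

By uniform integrability, $\E\, e^{-vZ_n} \to \E\, e^{-vZ}$. By convexity, this convergence is locally
uniform in $v>0$. Recall also that $\E\, e_v(Z)^{1/\beta}<1$ and that the densities $p_k$ are uniformly
bounded for large $k$. So there is $k_0 \geq m$ such that, for $k \geq k_0$ and $1 \leq v \leq 2^{1/s}$,
\[
\E\, e_v(Z_k)^{1/\beta} \leq e^{-c}, \qquad
\big\|e_v^{1/\beta} p_k\big\|_\alpha^\alpha \leq \|p_k\|_\infty^{\alpha-1}\ \E\, e_v(Z_k)^{\alpha-1} \leq C.
\tag{10.3}
\]
Put $\delta = k_0^{-1/s}$.

\vskip2mm
{\bf Case} $1 \leq t \leq \delta b_n$. Take $k = \lceil u^{-s} \rceil = \lceil n/t^s \rceil$. Then
$k_0 \leq k \leq n$, the number $v = ub_k$ lies in $[1,2^{1/s}]$, $b_n/b_k \leq t$, and $n/k \geq t^s/2$.
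By (9.1) and (10.3), $\rho(u)^k \leq e^{-c}$. Thus (10.2) yields
\[
\big\|e_t^{1/\beta} p_n\big\|_\alpha \leq C\,t^{1/\beta}\,e^{-c\,t^s/2}.
\]
So this range contributes to (10.1) an amount which tends to zero as $T \to \infty$, uniformly in $n$.

\vskip2mm
{\bf Case} $t>\delta b_n$. By (2.4) and Lemma 9.3, $\rho_0 = \sup_{u \geq \delta} \rho(u)<1$. Take $k=m$ in
(10.2), and use $\sigma_t \leq \sigma_u$ together with the last claim of Lemma 9.3. For $n \geq 2m$, we get,
by (9.4),
\[
\int_{\delta b_n}^\infty \sigma_t^\alpha\,\big\|e_t^{1/\beta} p_n\big\|_\alpha^\alpha\,dt
\leq C\,b_n^\alpha \int_\delta^\infty \rho(u)^{\alpha(n-m)}\,\sigma_u\,du
\leq C\,n^{\alpha/s}\,\rho_0^{\alpha(n-2m)}.
\]
This tends to zero, and (10.1) is proved.

Finally, the bound (6.1) did not use (2.1). So (2.2) holds automatically when $\alpha<1+s$.
\qed

\vskip3mm
{\bf Remark.} For any given $\alpha>1$, the condition (2.4) may fail even though $X$ has a density
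$p \leq C\psi$. We keep the conventions of Section 9. If $s \geq 1$, remove the mass of $\psi$ on $[0,1]$ and
put it back in two equal halves, shifted by $N$ and $-N$. If $s<1$, move the mass of $[1/N,N]$ to the
interval $[1/N,2/N]$ and spread it uniformly there. In both cases $p/\psi$ is bounded. The characteristic
function changes by $O(t^2)$ and by $O(|t|)$ respectively, which is $o(|t|^s)$ as $t \to 0$. Hence (1.1)
holds with the standard normalization. As $N \to \infty$, the expectation $\E\, e^{-X}$ tends to infinity in
the first case, and to $1 > (\E\, e^{-\beta Z})^{1/\beta}$ in the second. So (2.4) fails at $t=1$ for large $N$.

\vskip5mm
\begin{thebibliography}{B-C-G4}

\bibitem[Ba]{Ba} A. R. Barron. Entropy and the central limit theorem. Ann. Probab. 14 (1986), 336--342.

\bibitem[B-G-T]{B-G-T} N. H. Bingham, C. M. Goldie and J. L. Teugels. Regular variation.
Cambridge University Press, 1987.

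\bibitem[B-C-G1]{B-C-G1} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Convergence to stable laws in
relative entropy. J. Theoret. Probab. 26 (2013), 803--818.

\bibitem[B-C-G2]{B-C-G2} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Fisher information and convergence
to stable laws. Bernoulli 20 (2014), 1620--1646.

\bibitem[B-C-G3]{B-C-G3} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. R\'enyi divergence and the central
limit theorem. Ann. Probab. 47 (2019), 270--323. Numbering as in arXiv:1608.01805.

\bibitem[B-C-G4]{B-C-G4} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. R\'enyi divergences in central limit
theorems: old and new. arXiv:2503.03926 (2025).

\bibitem[B-D]{B-D} S. G. Bobkov and D. Duggal. Weighted CKP inequalities involving R\'enyi divergence powers.
arXiv:2510.26002 (2025).

\bibitem[B-G]{B-G} S. G. Bobkov and F. G\"otze. Central limit theorem for R\'enyi divergence of infinite order.
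Ann. Probab. 53 (2025).

\bibitem[B-V]{B-V} F. Bolley and C. Villani. Weighted Csisz\'ar-Kullback-Pinsker inequalities and applications
to transportation inequalities. Ann. Fac. Sci. Toulouse Math. 14 (2005), 331--352.

\bibitem[C-D]{C-D} F. Caravenna and R. Doney. Local large deviations and the strong renewal theorem.
Electron. J. Probab. 24 (2019).

\bibitem[C-K]{C-K} Z.-Q. Chen and T. Kumagai. Heat kernel estimates for stable-like processes on $d$-sets.
Stochastic Process. Appl. 108 (2003), 27--62.

\bibitem[D-D-S]{D-D-S} D. Denisov, A. B. Dieker and V. Shneer. Large deviations for random walks under
subexponentiality: the big-jump domain. Ann. Probab. 36 (2008), 1946--1991.

\bibitem[E]{E} Entropy bounds for the multivariate stable central limit theorem. Preprint,
arXiv:2612.26019 (2026).

\bibitem[F-S]{F-S} J. J. F. Fournier and J. Stewart. Amalgams of $L^p$ and $\ell^q$.
Bull. Amer. Math. Soc. 13 (1985), 1--21.

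\bibitem[F-L]{F-L} Z. Fu and J. Li. Central limit theorem in R\'enyi divergence for lattice random variables.
arXiv:2608.16144 (2026).

\bibitem[I-L]{I-L} I. A. Ibragimov and Yu. V. Linnik. Independent and stationary sequences of random variables.
Wolters-Noordhoff, Groningen, 1971.

\bibitem[M-S]{M-S} M. M. Meerschaert and H.-P. Scheffler. Limit distributions for sums of independent random
vectors. Wiley, New York, 2001.

\bibitem[N-Z]{N-Z} A. V. Nagaev and A. Yu. Zaigraev. Multidimensional limit theorems allowing large deviations
for densities of regular variation. J. Multivariate Anal. 67 (1998), 385--397.

\bibitem[S-T]{S-T} G. Samorodnitsky and M. S. Taqqu. Stable non-Gaussian random processes.
Chapman \& Hall, New York, 1994.

\bibitem[To]{To} G. Toscani. Entropy inequalities for stable densities and strengthened central limit theorems.
arXiv:1512.05874 (2015).

\bibitem[Z]{Z} V. M. Zolotarev. One-dimensional stable distributions. Amer. Math. Soc., Providence, 1986.

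\end{thebibliography}

\end{document}
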